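# Agnostic Policy Optimization with Random Time Horizons in Reversible Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradients for random time horizons are estimated from completed trajectories. In metastable systems these are exponentially long under the initial policy, and in a restricted policy class the gradient may lead to a poor local optimum. We show that both obstacles disappear for round trips in reversible environments, if the policy reweights the dynamics by a mixture of $m$ arbitrary basis functions. Every stationary point of the expected runtime plus control cost is then a global minimum. Moreover, a stochastic policy gradient method with rare restarts comes within a factor $1+\varepsilon$ of the best policy in the class. Its simulation time is nearly linear in the cost of that *best* policy, and polynomial in $m$, $1/\varepsilon$, the control penalty and the range of the bias. We assume neither realizability, coverage nor fast mixing, and the bounds do not depend on the dimension. Dropping reversibility, the mixture form or the return leg makes the problem exponentially hard.

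## 1. Introduction

A goal-reaching task asks for a policy $\pi_\theta$ with small expected cost

$$
J(\theta)=\mathbb E_\theta\left[\sum_{n=0}^N c_\theta(S_n,A_n)\right], \tag{1}
$$

where the runtime $N$ is a hitting time and hence depends on the policy. Ribera Borrell, Richter & Schütte (2025) derive gradient formulas for such objectives and apply them to metastable molecular dynamics.

This application raises two questions that a gradient formula does not answer. First, the policy usually sees only a few collective variables, so its class does not contain the optimal control. Does gradient descent at least find the best member of the class? Second, the initial runtime is exponential in the height of the energy barriers. Can the effort of learning be governed by the runtime of the best policy instead?

For general environments both answers are negative. We give positive answers for reversible environments and the cost of a *round trip*, from a starting point to a target and back. This is a standard measure of the quality of a biased simulation. Our contributions are the following.

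- We derive a policy gradient formula for round trips that contains no $Q$-function. For any basis functions, all stationary points are globally optimal (Proposition 2.3).
- We prove that a stochastic policy gradient method reaches any attainable cost level $T$ up to a factor $1+\varepsilon$. The number of episodes depends neither on $T$ nor on the initial runtime, and the episodes have average length at most $(1+\varepsilon)T$ (Theorem 2.4). The optimal level need not be known (Corollary 2.5).
- We show that each structural assumption is needed. In particular, the one-way objective admits no such guarantee (Proposition 3.1).

### 1.1. Related work

Global guarantees for policy gradient methods usually assume an expressive policy class together with coverage (Agarwal et al., 2021; Bhandari & Russo, 2024), or postulate gradient dominance (Sherman et al., 2025). For undiscounted problems, Lee & Ryu (2025) treat tabular policies. Competing with the best policy of a given class, called agnostic learning, is exponentially hard in general (Krishnamurthy et al., 2016; Jia et al., 2023).

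Gradient methods for controlling rare events were developed by Hartmann & Schütte (2012). Lie (2021) studies convexity of the cost, and Das et al. (2021) observe local optima numerically. Ribera Borrell et al. (2024) stress that the first gradient step already requires the rare event, and propose a heuristic initialization. Guo et al. (2026) compute biases from learned generators.

Flat-histogram methods (Wang & Landau, 2001) adapt a bias so as to equalize occupation. Their efficiency has been analyzed for a three-state model (Fort et al., 2014) and for mean-field dynamics (Lelièvre et al., 2025). A flat histogram does not minimize the round trip time, as Trebst et al. (2004) point out. Their improved ensembles rely on a one-dimensional diffusion approximation. We know of no earlier polynomial-time guarantee for finding the best bias in a prescribed class.

The closest mathematical precedent is Ghosh et al. (2008), who minimize commute times over the edge weights of a known graph by convex optimization. The underlying concavity (Shannon & Hagelbarger, 1956) and our Lemma B.1 are forms of the Dirichlet and Thomson principles (Lyons & Peres, 2016). Convexity alone does not suffice here, because short trajectories determine neither $J$ nor its gradient (Remark 3.2). We also borrow parameter-space exploration from Sehnke et al. (2010). Our potential function is of the type used by Karmarkar (1984) and, for the Wang–Landau algorithm, by Zhou & Bhatt (2005).

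### 1.2. Outline of the article

Section 2 introduces the setting. Section 2.1 describes the optimization landscape, and Section 2.2 contains the algorithm and the main theorem. Section 3 gives lower bounds and Section 4 concludes. The proofs are in Appendix B.

## 2. Round trips in reversible environments

Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces. An action $a$ is a configuration selected by the agent, after which the environment draws the next state from $p(\cdot\mid a)$. We call the environment *reversible* with respect to a reference policy $\pi_0$ if there is a probability measure $M$ on $\mathcal S\times\mathcal A$, with marginals $M_{\mathcal S}$ and $\nu$, such that

$$
M(\mathrm ds,\mathrm da)=\nu(\mathrm da)\,p(\mathrm ds\mid a)=M_{\mathcal S}(\mathrm ds)\,\pi_0(\mathrm da\mid s). \tag{2}
$$

We assume that the stationary chain under $\pi_0$ is ergodic, with no condition on the rate.

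**Policies.** Fix $m\ge2$ measurable functions $\psi_j:\mathcal A\to[0,1]$ with $\sum_j\psi_j=1$. Examples are bins or normalized Gaussians in a collective variable. For $\theta\in\mathbb R^m$ define

$$
w_\theta=\sum_{j=1}^m e^{\theta_j}\psi_j,\qquad
\pi_\theta(\mathrm da\mid s)=\frac{w_\theta(a)}{\bar w_\theta(s)}\,\pi_0(\mathrm da\mid s), \tag{3}
$$

where $\bar w_\theta(s)$ is the normalizing constant. Thus $-\log w_\theta$ is a bias potential. We write $\varphi_\theta(a)$ for the probability vector with entries $e^{\theta_j}\psi_j(a)/w_\theta(a)$, and $\operatorname{osc}\theta=\max_j\theta_j-\min_j\theta_j$.

**Costs.** For a control penalty $\beta\ge0$ let

$$
c_\theta(s,a)=1+\beta\log\frac{w_\theta(a)}{\bar w_\theta(s)}. \tag{4}
$$

Given $s$, its mean is $1+\beta\,\mathrm{KL}(\pi_\theta(\cdot\mid s)\,\|\,\pi_0(\cdot\mid s))\ge1$.

**Runtime.** Fix a *home* action $o$ with $\nu(\{o\})>0$ and a target $\mathcal T\subset\mathcal A\setminus\{o\}$ with $\nu(\mathcal T)>0$. An episode starts from $S_0\sim\rho_0:=p(\cdot\mid o)$ and evolves by $A_n\sim\pi_\theta(\cdot\mid S_n)$ and $S_{n+1}\sim p(\cdot\mid A_n)$. It ends at

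$$
N=\min\{n: A_n=o\text{ and }A_k\in\mathcal T\text{ for some }k<n\}.
$$

The objective is (1). The learner can run its policies, evaluate $\varphi_\theta$ and $c_\theta$ along trajectories, and restart from home.

**Remark 2.1 (Molecular dynamics).** Take $\nu\propto e^{-U}$ on $\mathbb R^d$ and $p(\cdot\mid a)=\mathcal N(a,\Delta t\,\mathrm{Id})$. Then (2) defines the proximal sampler (Lee et al., 2021). To leading order in $\Delta t$, the states follow overdamped Langevin dynamics with noise $\sqrt2$ and control $u=\nabla\log w_\theta$. For $\beta=1/\Delta t$, the mean of $\Delta t\,c_\theta$ is, to the same order, $\Delta t+\frac12\|u\|^2\Delta t$. This is a reversible discretization of the dynamics and running cost in Section 3.3 of Ribera Borrell et al. (2025).

Another example takes $s$ to be the unordered pair of the current configuration and a symmetric proposal. Then (3) is Barker's acceptance rule.

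**Remark 2.2 (Home sets).** A set on which all $\psi_j$ are constant, such as the bottom of a well, can be identified with a single action $o$. This preserves (2). Each departure then starts from the local equilibrium in that set.

### 2.1. Policy gradient and global optimality

Distribute the cost of an episode among the basis functions by setting

$$
b(\theta)=\mathbb E_\theta\left[\sum_{n=0}^N\varphi_\theta(A_n)\,c_\theta(S_n,A_n)\right].
$$

In the state-space perspective of Ribera Borrell et al. (2025), this is $\mathbb E_\theta[N+1]$ times the on-policy average of $\varphi_\theta c_\theta$.

**Proposition 2.3 (Policy gradient for round trips).** *The cost $J$ is finite and differentiable. For each $\theta$ there is a probability vector $\chi(\theta)$ such that*

$$
\nabla J(\theta)=b(\theta)-J(\theta)\,\chi(\theta). \tag{5}
$$

*Moreover, for every $\theta'$, with $r_j=e^{\theta_j'-\theta_j}$,*

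$$
J(\theta')\ge\frac{\langle r,b(\theta)\rangle}{\langle r,\chi(\theta)\rangle}. \tag{6}
$$

*In particular, every stationary point of $J$ is a global minimum.*

In electrical language, $\chi_j$ is the share of energy dissipated on $\psi_j$ when a current flows from home to the target. An optimal policy therefore spends its cost where the bottlenecks are.

### 2.2. Learning from short trajectories

Formula (5) cannot be used directly, since it refers to complete episodes. We therefore *abort* an episode after each step, independently with probability $\lambda$. Let $J_\lambda(\theta)$ be the expected cost until completion or abort. Equivalently, this is (1) with discount factor $1-\lambda$.

An *excursion* lasts from a departure from home until the next return or abort. It is *final* if it visits $\mathcal T$ or is aborted. An episode consists of excursions up to the first final one.

The algorithm takes a level $T\ge1$, a range $B\ge1$, an accuracy $\varepsilon\in(0,\frac12]$ and a number $K$ of episodes. Set

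$$
\kappa=1+\lceil\log_2m\rceil,\qquad \Lambda=1+\beta(B+\log 3m),\qquad \Gamma=\Lambda^2+(1+\beta)\kappa^2,
$$

$$
\lambda=\frac\varepsilon T,\qquad \delta^2=\frac{\varepsilon}{4(1+\beta)},\qquad
\alpha=\frac{\varepsilon^2}{2000\,m\Gamma T},\qquad T'=\left(1+\frac\varepsilon3\right)T.
$$

Let $f$ be the probability density proportional to $(\delta^2-(t-1)^2)^\kappa$ on $[1-\delta,1+\delta]$.

**Algorithm 1 (Round trip policy gradient).** Start with $\theta=0$ and repeat the following $K$ times.

1. Set $\hat b=0$.
2. Draw $x\in\mathbb R^m$ from the probability density $\langle\varphi_\theta(o),x\rangle\prod_j f(x_j)$, and put $\tilde\theta=\theta+\log x$.
3. Run one excursion with $\pi_{\tilde\theta}$. At each step add $\varphi_{\tilde\theta}(A_n)\,c_{\tilde\theta}(S_n,A_n)$ to $\hat b$. If the excursion is not final, return to step 2.
4. With the $x$ of the final excursion, set $\hat\chi_j=-1-x_jf'(x_j)/f(x_j)$.
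5. Update $\theta\leftarrow\theta-\alpha(\hat b-T'\hat\chi)$.
6. Replace each $\theta_j$ by $\min\{\theta_j,\ \min_i\theta_i+B+\log m\}$.

The output $\hat\theta$ is the parameter $\tilde\theta$ of the final excursion in a uniformly chosen episode.

Step 5 is a sampled version of (5), with the level $T'$ in place of $J(\theta)$. The following is our main result.

**Theorem 2.4 (Agnostic policy optimization).** *Suppose that $J(\theta^*)\le T$ for some $\theta^*$ with $\operatorname{osc}\theta^*\le B$. Let $G_k$ be the cost of episode $k$ in Algorithm 1. If*

$$
K\ge 10^4\,m^2B\,\Gamma\,\varepsilon^{-3},
$$

*then*

$$
\mathbb E\,J_\lambda(\hat\theta)=\frac1K\sum_{k=1}^K\mathbb E\,G_k\le(1+\varepsilon)\,T. \tag{7}
$$

*The expected fraction of aborted episodes is at most $2\varepsilon$. The expected total number of simulated steps is at most $(1+\varepsilon)KT$.*

For $\beta=0$, it suffices to run $O(m^2B\,\varepsilon^{-3}\log^2m)$ episodes. Here $B$ plays the role of the barrier height, while one episode of the initial policy can have length of order $e^BT$. The learned policy also reaches the target within the cost (7), since the outbound leg is part of the round trip.

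A search over $T$ removes the need to know the optimum $J^*=\min_{\operatorname{osc}\theta\le B}J(\theta)$.

**Corollary 2.5 (Unknown optimal cost).** *Let $\varepsilon\in(0,\frac18]$ and $\eta\in(0,1)$. There is a procedure that, with probability at least $1-\eta$, stops at a level $T\le(1+\varepsilon)J^*$ and returns a pair $(\hat\theta,\lambda)$ with the following property. Running $\pi_{\hat\theta}$ and restarting after each abort completes a round trip at expected total cost at most $(1+9\varepsilon)J^*$. The expected number of steps spent on these levels is at most*

$$
J^*\cdot\operatorname{poly}\big(m,\,B,\,\beta,\,\varepsilon^{-1},\,\log\eta^{-1},\,\log\log(3J^*)\big).
$$

**Remark 2.6 (Why aborting is harmless).** Short trajectories miss costs and overestimate the chance of leaving home for good, possibly by exponential factors. Both errors have the sign that preserves (6). The expected update therefore has a nonnegative inner product with $r=e^{\theta^*-\theta}$, even when it is far from the negative gradient.

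To first order, the arithmetic mean of $r$ thus cannot grow. The logarithm of its geometric mean grows by $\alpha(\mathbb E\,G_k-T')/m$ per episode. Since the geometric mean never exceeds the arithmetic mean, the total excess cost is bounded. This argument uses the factor $\mathbb E[N+1]$ contained in $\hat b$, which makes progress proportional to the effort spent.

**Remark 2.7 (Changing environments).** The proof treats one episode at a time. The bounds on costs, aborts and steps therefore persist if $M$, $o$ and $\mathcal T$ change adversarially between episodes, provided that one $\theta^*$ has cost at most $T$ throughout.

## 3. Necessity of the assumptions

In this section the learner may choose any action in the support of $\pi_0(\cdot\mid s)$, using its entire history, and may restart at any time.

**Proposition 3.1 (Exponential lower bounds).** *Make any one of the following changes to Section 2.*

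1. *Drop the reversibility condition (2).*
2. *Replace the mixture in (3) by $w_\theta=\exp(\sum_j\theta_j\psi_j)$, with arbitrary $\psi_j:\mathcal A\to[0,1]$.*
3. *End the episode at the first visit to $\mathcal T$.*

*Then for every $L\ge2$ there is a family of environments with $\beta=0$, $m\le2L+1$, $B=L$ and $J^*\le24(L+1)^2$ with the following property. For every learner, there is a member on which it misses the target during the first $2^{L-2}$ steps with probability at least $\frac12$.*

The second item covers the usual linear ansatz for the bias potential. The way in which basis functions are combined thus matters for tractability.

The reversible examples come from finite graphs with edge weights $k_e$. Actions are vertices, states are edges, and $M(e,a)\propto k_e$ for $a\in e$. The environment offers an edge at the current vertex, and the agent picks one of its endpoints. For $\beta=0$, equation (10) below gives

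$$
J=\frac1{C_0}\sum_a w(a)\deg(a). \tag{8}
$$

Here $\deg(a)=\sum_{e\ni a}k_e$. The number $C_0$ is the effective conductance between $o$ and $\mathcal T$ when $e=\{a,a'\}$ has conductance $k_e\,w(a)w(a')/(w(a)+w(a'))$.

**Remark 3.2 (Restarts cannot be removed).** Join $o$ to a target $\star$ by two paths $o,a_i,\star$ of unit edges, for $i=1,2$. For one unknown $i$, attach a vertex $t_i$ to $a_i$ with weight $2^{-L}$, and give $t_i$ a loop of weight $2^L$. As basis functions take the indicators of $\{o,\star\}$, $\{a_1,t_1\}$ and $\{a_2,t_2\}$.

By (8), lowering the parameter of the affected path by $L$ gives $J=O(1)$. If that path has the larger of the two weights, then $J\ge2^{L-1}$. Within $2^{L-2}$ steps the weak edge is offered with probability at most $\frac14$. For a uniformly random $i$, any learner with this budget therefore outputs a policy with $J\ge2^{L-1}$ with probability at least $\frac14$. Hence $J_\lambda$ cannot be replaced by $J$ in (7).

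## 4. Conclusion and outlook

In a reversible environment, the best mixture bias for round trips can be learned at the price of polynomially many of its own episodes. This holds for any collective variable. A poor choice raises the optimal cost, but it creates no local minima and requires no additional episodes in Theorem 2.4.

It remains open whether the same is true for underdamped Langevin dynamics, which is reversible only up to a momentum flip. It would also be useful to identify natural conditions under which the one-way problem, and with it optimal importance sampling, escapes Proposition 3.1.

## References

- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. On the theory of policy gradient methods. *JMLR*, 2021.
- Bhandari, J., Russo, D. Global optimality guarantees for policy gradient methods. *Oper. Res.*, 2024.
- Das, A., Rose, D., Garrahan, J., Limmer, D. Reinforcement learning of rare diffusive dynamics. arXiv:2105.04321, 2021.
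- Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., Stoltz, G. Efficiency of the Wang–Landau algorithm: a simple test case. *Appl. Math. Res. Express*, 2014.
- Ghosh, A., Boyd, S., Saberi, A. Minimizing effective resistance of a graph. *SIAM Rev.*, 2008.
- Guo, L., Hartmann, C., Berger, T., Nüske, F. Optimal bias potentials via ergodic optimal control and generator learning. arXiv:2609.28010, 2026.
- Hartmann, C., Schütte, C. Efficient rare event simulation by optimal nonequilibrium forcing. *J. Stat. Mech.*, 2012.
- Jia, Z., Li, G., Rakhlin, A., Sekhari, A., Srebro, N. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
- Karmarkar, N. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
- Krishnamurthy, A., Agarwal, A., Langford, J. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Lee, J., Ryu, E. Why policy gradient algorithms work for undiscounted total-reward MDPs. arXiv:2510.18340, 2025.
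- Lee, Y. T., Shen, R., Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- Lelièvre, T., Lin, X., Monmarché, P. Convergence rates for an adaptive biasing potential scheme from a Wasserstein optimization perspective. arXiv:2501.17979, 2025.
- Lie, H. C. Fréchet derivatives of expected functionals of solutions to stochastic differential equations. Preprint, 2021.
- Lyons, R., Peres, Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- Ribera Borrell, E., Quer, J., Richter, L., Schütte, C. Improving control based importance sampling strategies for metastable diffusions via adapted metadynamics. *SIAM J. Sci. Comput.*, 2024.
- Ribera Borrell, E., Richter, L., Schütte, C. Reinforcement learning with random time horizons. *ICML*, 2025.
- Sehnke, F., et al. Parameter-exploring policy gradients. *Neural Networks*, 2010.
- Shannon, C., Hagelbarger, D. Concavity of resistance functions. *J. Appl. Phys.*, 1956.
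- Sherman, U., Koren, T., Mansour, Y. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025.
- Trebst, S., Huse, D., Troyer, M. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. *Phys. Rev. E*, 2004.
- Wang, F., Landau, D. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.*, 2001.
- Zhou, C., Bhatt, R. Understanding and improving the Wang–Landau algorithm. *Phys. Rev. E*, 2005.

## A. Notation and setting

Exponentials and logarithms of vectors are taken componentwise. Write $\nu_\theta=w_\theta\nu$ and $\nu_\theta(o)=\nu_\theta(\{o\})$. By (2) and (3),

$$
w_\theta(a)M(\mathrm ds,\mathrm da)=\nu_\theta(\mathrm da)\,p(\mathrm ds\mid a)=\bar w_\theta(s)M_{\mathcal S}(\mathrm ds)\,\pi_\theta(\mathrm da\mid s). \tag{9}
$$

Thus $\bar w_\theta M_{\mathcal S}$ is a finite invariant measure for the states. The chain is ergodic for every $\theta$, because its transition kernel has the same null sets as for $\theta=0$.

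For $\lambda\in[0,1)$ define

$$
C_\lambda(\theta)=\nu_\theta(o)\,\mathbb P_\theta(\text{an excursion is final}),
$$

$$
z_\lambda(\theta)=\nu_\theta(o)\,\mathbb E_\theta\Big[\sum_{\text{one excursion}}\varphi_\theta(A_n)\,c_\theta(S_n,A_n)\Big],
\qquad Z(\theta)=\int c_\theta\,w_\theta\,\mathrm dM.
$$

Ergodicity gives $C_0>0$. Aborts can only make more excursions final, so $C_\lambda\ge C_0$. We also have $|c_\theta|\le1+\beta\operatorname{osc}\theta$.

The symbol $\mathbb E_x$ denotes expectation under $\prod_j f(x_j)$. Note that $\delta\le\frac12$ and $\mathbb E_x x_j=1$.

## B. Proofs and additional statements

**Lemma B.1 (Probability of a final excursion).** *For each $\theta$ there is a probability vector $\chi=\chi_\lambda(\theta)$ such that, for all $r\in(0,\infty)^m$,*

$$
\Big(\sum_j\frac{\chi_j}{r_j}\Big)^{-1}\le\frac{C_\lambda(\theta+\log r)}{C_\lambda(\theta)}\le\sum_j\chi_jr_j.
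$$

*Consequently, $\log C_\lambda$ is Lipschitz and differentiable, with gradient $\chi_\lambda$.*

*Proof.* Let $\sigma$ be the first $n\ge0$ with $A_n\in\{o\}\cup\mathcal T$. Put

$$
h(a)=\mathbb E_\theta\big[(1-\lambda)^\sigma\mathbf 1\{\sigma<\infty,\ A_\sigma=o\}\mid A_0=a\big],
$$

$$
\bar h(s)=\int h(a)\,\pi_\theta(\mathrm da\mid s),\qquad Ph(a)=\int\bar h(s)\,p(\mathrm ds\mid a).
$$

Then $h(o)=1$, $h=0$ on $\mathcal T$, and $h=(1-\lambda)Ph$ elsewhere. An excursion is final with probability $1-(1-\lambda)Ph(o)$.

Call a pair $F=(g,\bar g)$ of bounded functions on $\mathcal A$ and $\mathcal S$ admissible if $g(o)=1$ and $g=0$ on $\mathcal T$. The function $\bar g$ is unconstrained. For a weight $v\ge0$ on $\mathcal A$ define

$$
\mathcal E_v(F,F')=\int v(a)\Big[(1-\lambda)\big(g(a)-\bar g(s)\big)\big(g'(a)-\bar g'(s)\big)+\lambda g(a)g'(a)\Big]\mathrm dM.
$$

Write $w=w_\theta$ and $H=(h,\bar h)$. By (9), $\int w\,\bar g\,(h-\bar h)\,\mathrm dM=0$. Hence every admissible $F$ satisfies

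$$
\mathcal E_w(F,H)=\int g\,\big(h-(1-\lambda)Ph\big)\,\mathrm d\nu_\theta=C_\lambda(\theta).
$$

In particular, $\mathcal E_w(H,H)=C_\lambda(\theta)$. For a function $R$ on $\mathcal A$ that is bounded away from zero and infinity, the Cauchy–Schwarz inequality gives

$$
C_\lambda(\theta)^2\le\mathcal E_{wR}(F,F)\,\mathcal E_{w/R}(H,H). \tag{$*$}
$$

The choice $R=1$ shows that $C_\lambda(\theta)=\min_F\mathcal E_w(F,F)$.

Define $\chi_j=\mathcal E_{w\varphi_{\theta,j}}(H,H)/C_\lambda(\theta)$. These numbers form a probability vector. Take $R=\langle r,\varphi_\theta\rangle$, so that $wR=w_{\theta+\log r}$. The upper bound follows by using $H$ in the minimum for $wR$. For the lower bound, insert the minimizer for $wR$ into $(*)$ and use $1/R\le\sum_j\varphi_{\theta,j}/r_j$.

Both bounds lie between $\min_j r_j$ and $\max_j r_j$, and they agree to first order at $r=\mathbf 1$. This proves the last assertion. ∎

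**Lemma B.2 (Cost of an excursion).** *For all $r\in(0,\infty)^m$,*

$$
\langle r,z_\lambda(\theta)\rangle\le Z(\theta+\log r).
$$

*Equality holds if $\lambda=0$ and $r=\mathbf 1$.*

*Proof.* Let $\mu=\bar w_\theta M_{\mathcal S}$ and $Q(s,\cdot)=\int_{a\ne o}\pi_\theta(\mathrm da\mid s)\,p(\cdot\mid a)$. By (9), $\mu=\nu_\theta(o)\rho_0+\mu Q$. The mass of $\mu Q^n$ tends to zero by ergodicity, so

$$
\mu=\nu_\theta(o)\sum_{n\ge0}\rho_0Q^n.
$$

The expected occupation measure of the states in one excursion is $\sum_n(1-\lambda)^n\rho_0Q^n$. It therefore equals $u\mu/\nu_\theta(o)$ for a function $0\le u\le1$, with $u=1$ if $\lambda=0$.

Put $\theta'=\theta+\log r$. Since $\langle r,\varphi_\theta\rangle w_\theta=w_{\theta'}$,

$$
\langle r,z_\lambda(\theta)\rangle=\int u(s)\,\bar w_{\theta'}(s)\left[\int c_\theta(s,a)\,\pi_{\theta'}(\mathrm da\mid s)\right]M_{\mathcal S}(\mathrm ds).
$$

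Replacing $c_\theta$ by $c_{\theta'}$ increases the bracket by $\beta\,\mathrm{KL}(\pi_{\theta'}(\cdot\mid s)\,\|\,\pi_\theta(\cdot\mid s))\ge0$. The new bracket is positive, so we may then replace $u$ by $1$. The result is $Z(\theta')$. Neither replacement changes anything if $\lambda=0$ and $r=\mathbf 1$. ∎

**Proof of Proposition 2.3.** Excursions are independent and identically distributed. They have finite mean length by the preceding proof. Wald's identity gives

$$
J_\lambda=\frac{\langle\mathbf 1,z_\lambda\rangle}{C_\lambda},\qquad b=\frac{z_0}{C_0},\qquad J=\frac Z{C_0}. \tag{10}
$$

The smooth function $\theta'\mapsto Z(\theta')-\langle e^{\theta'-\theta},z_0(\theta)\rangle$ is nonnegative and vanishes at $\theta$. Thus $\nabla Z=z_0$, and (5) holds with $\chi=\chi_0$. The two lemmas also give

$$
J(\theta')\ge\frac{Z(\theta')}{C_0(\theta)\langle r,\chi\rangle}\ge\frac{\langle r,b\rangle}{\langle r,\chi\rangle}.
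$$

At a stationary point $b=J(\theta)\chi$, so the right-hand side equals $J(\theta)$. ∎

**Lemma B.3 (Effect of the perturbation).** *For every $\theta$,*

$$
\frac{\mathbb E_xZ(\theta+\log x)}{\mathbb E_xC_0(\theta+\log x)}\le\left(1+\frac\varepsilon3\right)J(\theta).
$$

*Proof.* By symmetry of $f$ about $1$,

$$
\mathbb E_x\frac1{x_j}=\mathbb E_x\frac1{1-(x_j-1)^2}\le\frac1{1-\delta^2}.
$$

Lemma B.1 and Jensen's inequality show that the denominator is at least $(1-\delta^2)C_0(\theta)$.

For the numerator let $R=\langle x,\varphi_\theta\rangle$ and $\bar R(s)=\int R\,\mathrm d\pi_\theta(\cdot\mid s)$. Then

$$
Z(\theta+\log x)=\int R\,c_\theta\,w_\theta\,\mathrm dM+\beta\int\big(R\log R-\bar R\log\bar R\big)\,w_\theta\,\mathrm dM.
$$

The first term has mean $Z(\theta)$. For the second, use $-t\log t\le1-t$ and $t\log t-t+1\le(t-1)^2$. Since $|R-1|\le\delta$, this term is at most $\beta\delta^2\int w_\theta\,\mathrm dM\le\beta\delta^2Z(\theta)$. Finally,

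$$
\frac{1+\beta\delta^2}{1-\delta^2}=1+\frac{(1+\beta)\delta^2}{1-\delta^2}\le1+\frac\varepsilon3. \qquad ∎
$$

**Proof of Theorem 2.4.** In Steps 1 to 3 we consider one episode and condition on the past. Let $\theta$ be its initial parameter, $G=\langle\mathbf 1,\hat b\rangle$ its cost and $\tau$ its number of steps. Write $\tilde\theta=\theta+\log x$ and $\bar C=\mathbb E_xC_\lambda(\tilde\theta)$.

*Step 1: the means of the estimators.* We have

$$
\nu_{\tilde\theta}(o)=\nu_\theta(o)\,\langle\varphi_\theta(o),x\rangle.
$$

With the sampling rule of the algorithm, an excursion is therefore final with probability $\bar C/\nu_\theta(o)$. Its expected contribution to $\hat b$ is $\mathbb E_xz_\lambda(\tilde\theta)/\nu_\theta(o)$. The $x$ of the final excursion has density $C_\lambda(\tilde\theta)/\bar C$ with respect to $\prod_jf(x_j)$. We obtain

$$
\mathbb E\,\hat b=\frac{\mathbb E_xz_\lambda(\tilde\theta)}{\bar C},\qquad
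\mathbb E\,\hat\chi=\frac{\mathbb E_x\big[C_\lambda(\tilde\theta)\,\chi_\lambda(\tilde\theta)\big]}{\bar C}. \tag{11}
$$

The first identity is Wald's. For the second, note that $\hat\chi_jf(x_j)=-(x_jf(x_j))'$ and integrate by parts in $x_j$. The boundary terms vanish, and $x_j\partial_{x_j}C_\lambda(\tilde\theta)=C_\lambda(\tilde\theta)\chi_{\lambda,j}(\tilde\theta)$ by Lemma B.1.

By (10) and (11), the parameter of the final excursion satisfies

$$
\mathbb E\,J_\lambda(\tilde\theta)=\frac{\mathbb E_x\langle\mathbf 1,z_\lambda(\tilde\theta)\rangle}{\bar C}=\mathbb E\,G.
$$

This proves the equality in (7).

*Step 2: the direction of the update.* Let $r=e^{\theta^*-\theta}$ and $v=T'\hat\chi-\hat b$. Then $\tilde\theta+\log r=\theta^*+\log x$. Combining (11) with Lemmas B.1 and B.2 and with $C_\lambda\ge C_0$ gives

$$
\bar C\,\langle r,\mathbb Ev\rangle\ge T'\,\mathbb E_xC_0(\theta^*+\log x)-\mathbb E_xZ(\theta^*+\log x).
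$$

The right-hand side is nonnegative by Lemma B.3. Also, $\mathbb E\,\hat\chi$ is a probability vector. Hence

$$
\langle r,\mathbb Ev\rangle\ge0,\qquad \langle\mathbf 1,\mathbb Ev\rangle=T'-\mathbb E\,G. \tag{12}
$$

*Step 3: second moments.* Put $\zeta_j=(x_j-1)/\delta$ and $\xi_j=2\kappa\zeta_j/(1-\zeta_j^2)$, so that $\hat\chi_j=x_j\xi_j/\delta-1$. Since $1-t^2\ge1-|t|$ on $[-1,1]$,

$$
\mathbb E_x|\xi_j|^\kappa=(2\kappa)^\kappa\,\frac{\int_{-1}^1|t|^\kappa\,\mathrm dt}{\int_{-1}^1(1-t^2)^\kappa\,\mathrm dt}\le(2\kappa)^\kappa.
$$

As $\kappa\ge2$ and $m^{1/\kappa}\le2$, it follows that $\mathbb E_x\|\xi\|_\infty^2\le(4\kappa)^2$. Lemma B.1 gives $C_\lambda(\tilde\theta)\le(1+\delta)C_\lambda(\theta)$. It also gives $\bar C\ge(1-\delta^2)C_\lambda(\theta)$, as in Lemma B.3. The density $C_\lambda(\tilde\theta)/\bar C$ is thus at most $2$. Using $\kappa/\delta\ge4$, we get

$$
\mathbb E\|\hat\chi\|_\infty^2\le2\left(1+\frac{6\kappa}\delta\right)^2\le\frac{80\kappa^2}{\delta^2}. \tag{13}
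$$

The clipping in the algorithm ensures $\operatorname{osc}\tilde\theta\le B+\log3m$, so $\|\hat b\|_\infty\le\Lambda\tau$. Each step has conditional mean cost at least one, so $\mathbb E\tau\le\mathbb EG$. Moreover, $\tau^2\le2\sum_{n=0}^{\tau-1}(\tau-n)$, and $\mathbb E[\tau-n\mid\tau>n]\le1/\lambda$ because of the aborts. Therefore

$$
\mathbb E\|\hat b\|_\infty^2\le\frac{2\Lambda^2}\lambda\,\mathbb EG. \tag{14}
$$

*Step 4: the potential.* Define

$$
\Phi(\theta)=\log\Big(\frac1m\sum_je^{\theta_j^*-\theta_j}\Big)-\frac1m\sum_j(\theta_j^*-\theta_j).
$$

Then $\Phi\ge0$ by Jensen's inequality, and $\Phi(0)\le B$. With $q=r/\langle\mathbf 1,r\rangle$ we have $\partial_j\Phi=1/m-q_j$. The second derivative in a direction $v$ is the variance of $v$ under $q$, which is at most $\|v\|_\infty^2$. Taylor's formula and (12)–(14) yield

$$
\mathbb E\,\Phi(\theta+\alpha v)\le\Phi(\theta)+\frac\alpha m\,(T'-\mathbb EG)
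+\alpha^2\left(\frac{80\kappa^2T'^2}{\delta^2}+\frac{2\Lambda^2}\lambda\,\mathbb EG\right). \tag{15}
$$

Clipping does not increase $\Phi$. Indeed, let $i$ minimize $\theta_i$. As long as $\theta_j\ge\theta_i+B+\log m$, we have $r_j\le r_i/m$. Then $q_j\le1/m$ and $\partial_j\Phi\ge0$.

*Step 5: summation.* Let $\bar G=K^{-1}\sum_k\mathbb EG_k$. Summing (15) over the episodes and using $\Phi\ge0$ gives

$$
\left(1-\frac{2m\alpha\Lambda^2}\lambda\right)\bar G\le T'\left(1+\frac{80\,m\alpha\kappa^2T'}{\delta^2}\right)+\frac{mB}{\alpha K}.
$$

By the choice of parameters, the three fractions are at most $\varepsilon/1000$, $\varepsilon/5$ and $\varepsilon T/5$, respectively. Consequently,

$$
\bar G\le\frac{(1+\varepsilon/3)(1+\varepsilon/5)+\varepsilon/5}{1-\varepsilon/1000}\,T\le(1+\varepsilon)T.
$$

The bound on the number of steps follows from $\mathbb E\tau\le\mathbb EG$. An episode is aborted with probability at most $\lambda\,\mathbb E\tau$. The expected fraction of aborts is therefore at most $\lambda\bar G\le2\varepsilon$. ∎

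**Proof of Corollary 2.5.** For $i=0,1,\dots$ set $T_i=(1+\varepsilon)^i$. At each level, run Algorithm 1 independently $I=\lceil2\varepsilon^{-1}\log(2/\eta)\rceil$ times, with $K$ as in Theorem 2.4. Estimate $J_\lambda$ for each output to within $\varepsilon T_i$, with failure probability $\eta/(4I(i+1)^2)$. The cost of an episode has second moment at most $2\Lambda^2/\lambda^2$. A median of means therefore needs $O(\Lambda^2\varepsilon^{-4}\log(I(i+1)/\eta))$ episodes. Return the first output whose estimate is at most $(1+3\varepsilon)T_i$.

All estimates are accurate with probability at least $1-\eta/2$. Consider the first level with $T_i\ge J^*$, which satisfies $T_i\le(1+\varepsilon)J^*$. By Theorem 2.4 and Markov's inequality, each run at this level has $J_\lambda(\hat\theta)\le(1+2\varepsilon)T_i$ with probability at least $\varepsilon/2$. At least one run does so with probability at least $1-\eta/2$.

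On these two events the procedure stops at a level $T\le(1+\varepsilon)J^*$, and its output has $J_\lambda(\hat\theta)\le(1+4\varepsilon)T$. An episode of this policy is aborted with probability at most $\lambda J_\lambda(\hat\theta)\le\frac32\varepsilon$. By Wald's identity, the expected cost with restarts is at most

$$
\frac{(1+4\varepsilon)(1+\varepsilon)}{1-\frac32\varepsilon}\,J^*\le(1+9\varepsilon)J^*.
$$

Every episode at level $i$ has expected length at most $T_i/\varepsilon$. There are $O(\varepsilon^{-1}\log(3J^*))$ relevant levels, and their values sum to $O(J^*/\varepsilon)$. This gives the bound on the number of steps. ∎

**Proof of Proposition 3.1.** The actions are the binary strings of length at most $L$, together with a target $\star$. The empty string is home. Each family is indexed by a hidden string $y\in\{0,1\}^L$. We use that $(1+e^{-L})^L\le2$.

*Case 1.* A state is a set of offered actions, on which $\pi_0$ is uniform. After a string of length less than $L$, its two children are offered. After $y$ only $\star$ is offered. After $\star$ or any other leaf only $o$ is offered. This is the standard combination lock.

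As basis functions take the indicators of $\{o,\star\}$ and of the sets of strings with a given length $\ell\ge1$ and a given last bit. Let $\theta^*=-L$ where the last bit differs from $y_\ell$, and $\theta^*=0$ otherwise. An excursion has at most $L+2$ steps and follows $y$ with probability at least $\frac12$. Hence $J(\theta^*)\le2(L+2)$.

*Case 2.* Take the graph environment on the binary tree with unit edges, and add a unit edge from $y$ to $\star$. For each position $\ell$ and bit $i$, let $\psi_{\ell,i}$ indicate the strings whose $\ell$-th bit exists and equals $i$. Set $\theta^*_{\ell,i}=-L\,\mathbf 1\{i\ne y_\ell\}$.

Every level of the tree has total weight at most $2$, and all degrees are at most $3$. The path from $o$ to $\star$ has $L+1$ edges of conductance $\frac12$. By (8), $J(\theta^*)\le14(L+1)^2$.

*Case 3.* Take the graph of Case 2, and join every string other than $y$ to $\star$ by an edge of weight $2^{-L}$. Use the basis functions and the parameter of Case 1. By the hitting time identity for networks (Lyons & Peres, 2016, Chapter 2), the expected number of steps from $o$ to $\star$ is

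$$
\frac1{C_0}\sum_aw(a)\deg(a)\,h(a),
$$

where $h$ is the voltage with $h(o)=1$ and $h(\star)=0$. We have $C_0\ge1/(2(L+1))$, and all strings have degree at most $4$. The prefixes of $y$ contribute at most $4(L+1)$ to the sum.

Let $V$ be the set of all other strings. Current enters $V$ through $L$ edges, each of conductance at most $e^{-L}$. It leaves through the edges to $\star$, whose conductances are at least $2^{-L-1}w(a)$. Conservation of current gives

$$
\sum_{a\in V}w(a)h(a)\le2^{L+1}Le^{-L}\le2L.
$$

The expected number of steps is thus at most $2(L+1)\big(4(L+1)+8L\big)\le24(L+1)^2$.

*The lower bound.* Choose $y$ uniformly. Couple the learner with a run in the environment where no leaf is special. The two runs agree until $y$ is visited. In $t$ steps the second run visits at most $t$ leaves, independently of $y$. In Case 3 it is also offered a weak edge to $\star$ with probability at most $t\,2^{-L}$.

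The target is therefore reached within $t$ steps with probability at most $2t\,2^{-L}$, on average over $y$. Taking $t=2^{L-2}$ proves the claim. ∎
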